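# Optimal Sample Complexity of Contrastive Learning with Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nasty noise of rate $\eta$, a distance on $N$ points can be learned from triplets to any error $\epsilon=2\eta+\Delta$ with $\Delta>0$. In the known bounds on the sample size, the VC-dimension is divided by $\Delta$ in the lower bound and by $\Delta^2$ in the upper bound. We show that the sample complexity is $\Theta(\frac{\epsilon}{\Delta^2}(N^2+\log\frac1\delta))$ for arbitrary distances. For $\ell_p$-distances with integer $p$ in constant dimension it is $\Theta(\frac{\epsilon}{\Delta^2}(N\log\min(N,\frac1\epsilon)+\log\frac1\delta))$. For even $p$ in any dimension, our bounds match at every fixed small noise rate. We also strengthen the lower bound of Bshouty, Eiron and Kushilevitz for general hypothesis classes.

## 1 Preliminaries

Let $V$ be a dataset of size $N$. A symmetric function $\rho:V\times V\to\mathbb R$ defines a classifier on $V^3$: $h_\rho(x,y,z)=-1$ if $\rho(x,y)<\rho(x,z)$, and $h_\rho(x,y,z)=1$ otherwise. We often name a triplet by this inequality. A classifier *satisfies* a triplet if it gives it the label $-1$, and *violates* it otherwise.

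The class of all $h_\rho$ is $\mathcal H_{\rm all}$. The subclass given by $\rho(x,y)=\|f(x)-f(y)\|_p$ with $f:V\to\mathbb R^d$ is $\mathcal H_{p,d}$. Logarithms are natural unless a base is shown.

### 1.1 PAC learning with nasty noise

**Definition 1.1** ([5, 18]). A sample $S'$ of $n$ triplets is drawn from a distribution $\mathcal D$ and labeled by a target $h^*\in\mathcal H$. An adversary inspects $S'$, selects $m$ examples, and may replace them arbitrarily. The marginal distribution of $m$ must be $\mathbf{Bin}(n,\eta)$. A possibly randomized algorithm receives the resulting sample $S$ and outputs $h\in\mathcal H$.

For $\epsilon=2\eta+\Delta$, the *sample complexity* $n(\epsilon,\delta,\Delta)$ is the least $n$ for which some algorithm achieves $\Pr_{\mathcal D}[h\ne h^*]<\epsilon$ with probability at least $1-\delta$, for all $\mathcal D$, all $h^*$ and all adversaries.

An *improper* algorithm may output any Boolean classifier. We write $n_{\rm imp}(\epsilon,\delta,\Delta)\le n(\epsilon,\delta,\Delta)$ for the sample complexity of such algorithms.

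### 1.2 Known bounds and main result

Zhao [18] combined the analysis of Bshouty, Eiron and Kushilevitz [5] with the VC bounds of Alon et al. [1] to obtain
$$\Omega\Big(\frac{\eta}{\Delta^2}+\frac D\Delta\Big)\le n(\epsilon,\delta,\Delta)\le O\Big(\frac{D+\log(1/\delta)}{\Delta^2}\Big).$$
Here $D=N^2$ for arbitrary distances, and $D=N\min(d,N)$ for even $p$ or constant $d$. Relative deviation inequalities [14] sharpen the upper bound to $O(\frac{\epsilon}{\Delta^2}(D\log\frac1\epsilon+\log\frac1\delta))$. We know of no better bounds.

For malicious noise, Cesa-Bianchi et al. [8] proved a lower bound in which the VC-dimension multiplies $\epsilon/\Delta^2$, but only for the minimum disagreement strategy. Blanc [3] reaches error $\frac32\eta+\Delta$ under nasty noise by randomizing each prediction. For Boolean classifiers, which we study here, the limit is $2\eta$ [5].

**Theorem 1.2 (Main theorem).** Let $N\ge6$, $\eta\ge0$, $\Delta>0$, $\epsilon=2\eta+\Delta\le10^{-4}$ and $0<\delta\le1/100$.

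1. For arbitrary distances, for metrics, and for $\ell_p$-distances with $d=\Omega(N)$,
$$n(\epsilon,\delta,\Delta)=\Theta\Big(\frac{\epsilon}{\Delta^2}\Big(N^2+\log\frac1\delta\Big)\Big).$$
2. For $\ell_p$-distances with fixed integers $p,d\ge1$,
$$n(\epsilon,\delta,\Delta)=\Theta\Big(\frac{\epsilon}{\Delta^2}\Big(N\log\min\Big(N,\frac1\epsilon\Big)+\log\frac1\delta\Big)\Big).$$
3. For fixed even $p$ and every $d\le N$,
$$\Omega\Big(\frac{\epsilon}{\Delta^2}\Big(Nd+\log\frac1\delta\Big)\Big)\le n(\epsilon,\delta,\Delta)\le O\Big(\frac{\epsilon}{\Delta^2}\Big(Nd\log\min\Big(\frac{eN}d,\frac1\epsilon\Big)+\log\frac1\delta\Big)\Big).$$
This lower bound holds for every real $p>0$. It also holds for improper algorithms if $d=O(1)$ or $N\ge d\epsilon/\Delta$.

Parts 1 and 2 are tight in all of $N,\eta,\Delta,\delta$. Part 3 is tight for each fixed $\eta>0$. Its logarithmic gap remains open when $d$, $N/d$ and $1/\epsilon$ all grow. For odd $p$, our upper bound in part 3 inherits an extra factor $\log N$ from [1]. We do not determine $n_{\rm imp}$ in all ranges.

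### 1.3 VC theory basics

**Lemma 1.3.** Let $\mathcal H$ have VC-dimension $v\ge1$.

1. (Sauer's lemma.) $\mathcal H$ labels any $n\ge v$ instances in at most $(en/v)^v$ ways.
2. ([10].) If $v\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, then learning needs $\Omega(v/\epsilon)$ examples, even improperly and without noise.
3. ([12].) Some deterministic rule turns $n$ correctly labeled i.i.d. examples into a classifier of expected error at most $v/(n+1)$, for every target in $\mathcal H$ and every distribution.

**Lemma 1.4** ([1]). For a fixed integer $p\ge1$, the VC-dimension of $\mathcal H_{p,d}$ is $O(Nd)$ if $p$ is even, $O(Nd\log N)$ if $p$ is odd, and $O(N)$ if $d$ is constant.

The proof in [1] counts strict sign patterns of polynomials. Adding a small positive constant to each polynomial shows that it also covers our convention for ties.

## 2 Lower Bound

Throughout this section, $\epsilon\le10^{-4}$ and $\delta\le1/100$.

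A replacement is both a deletion and an insertion. Our adversary uses its insertions, as in [13], to make one triplet of mass about $\eta$ ambiguous. It uses its deletions to erase $k$ triplets that happen to be undersampled, and these have total mass $\eta+\Omega(\sqrt{\eta k/n})$. The advantage of choosing corruptions after seeing the sample is also known in mean testing [7].

The difficulty is that the surviving triplets now look oversampled, which could reveal the attack. Lemma 2.4 removes this signal exactly.

### 2.1 Tools for the nasty noise case

The results of this subsection, and Theorems 2.6 and 2.11, hold over any instance space. We first record the two-point bound of [5, 8] with its dependence on $\delta$.

**Lemma 2.1.** A class of VC-dimension $v\ge2$ has $n_{\rm imp}=\Omega(\frac v\epsilon+\frac{\epsilon}{\Delta^2}\log\frac1\delta)$.

*Proof.* The first term is Lemma 1.3(2). For the second, take two targets that agree on $q_0$ and disagree on $q$. Give $q$ mass $2\eta+2\Delta>\epsilon$ and give $q_0$ the rest. Flip each copy of $q$ with probability $\eta/(2\eta+2\Delta)$, so that the number of flips is $\mathbf{Bin}(n,\eta)$.

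The two distributions of a corrupted example have Hellinger affinity $1-(\sqrt{\eta+2\Delta}-\sqrt\eta)^2\ge1-4\Delta^2/\epsilon$. A successful algorithm distinguishes them, so Le Cam's inequality gives
$$2\delta\ge\tfrac12(1-4\Delta^2/\epsilon)^{2n}\ge\tfrac12e^{-16n\Delta^2/\epsilon}.\qquad\square$$

This proves the lower bounds of Theorem 1.2 for bounded $N$. From now on we assume that $N$ is large.

**Definition 2.2 (Attack).** Fix $n$ and a triplet $q_0$, and let $B=\max(0,\eta n-10\sqrt{\eta n})$. An *attack* is a random experiment with three steps.

1. Draw a target $h^*\in\mathcal H$ satisfying $q_0$, weights $w(t)\ge0$ for $t\neq q_0$ with sum at most $n/100$, and a randomized editing rule.
2. Independently for each $t$, create $\mathbf{Poi}(w(t))$ correctly labeled copies of $t$.
3. Apply the rule, which deletes $Y$ examples and inserts $Z$ examples other than $q_0$. We require $\Pr[\max(Y,Z)>B]\le1/25$.

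The resulting multiset is the *view*. The *loss* of a classifier is the total weight of the triplets on which it differs from $h^*$.

**Lemma 2.3.** Suppose that an algorithm learns $\mathcal H$ from at most $n$ examples. Then there is a randomized map from views to classifiers whose loss, in every attack, exceeds $\epsilon n$ with probability less than $1/8$. If the algorithm outputs members of $\mathcal H$, so does the map.

*Proof.* Let the algorithm use $n'\le n$ examples. Given $n$ examples, run it on a uniformly random ordered subsample of size $n'$. The number of selected positions in the subsample is $\mathbf{Bin}(n',\eta)$. An adversary for size $n'$ can simulate this process by drawing the other $n-n'$ examples itself. So the new algorithm learns $\mathcal H$, and it depends only on the multiset of its input. Our map pads the view to size $n$ with copies of $(q_0,-1)$ and runs this algorithm. On larger views it is arbitrary.

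Condition on step 1. Put $\mathcal D(t)=w(t)/n$ and give the remaining mass to $q_0$. Draw a sample from $\mathcal D$, and draw $m\sim\mathbf{Bin}(n,\eta)$ independently. Three facts hold.

- The total variation distance between $\mathbf{Bin}(n,\alpha)$ and $\mathbf{Poi}(n\alpha)$ is at most $\alpha$ [2]. So the examples other than $q_0$ can be coupled to equal those of step 2, except with probability $1/100$.
- By Chebyshev's inequality, $m\ge B$ except with probability $1/100$.
- By Markov's inequality, there are at least $n/2\ge B$ copies of $q_0$, except with probability $2/100$.

If these events occur and $\max(Y,Z)\le B$, the adversary can produce the padded view with $\max(Y,Z)$ replacements. When it cannot do so, it changes nothing. Hence the loss exceeds $\epsilon n$ with probability at most $\delta+4/100+1/25<1/8$. $\square$

The next lemma matches two mixtures of Poisson distributions, a device familiar from property estimation [17]. Here the match is exact and takes place after a deletion.

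**Lemma 2.4 (Undetectable erasure).** Let $L\ge2$, $r=1+\lfloor\log_7(L-1)\rfloor$ and $\mu\ge r$. There are two experiments on $L$ sites of the following forms.

- *Erasure.* Draw weights in $[\mu,3\mu]$, and draw independent Poisson counts with these means. Choose a site $J$ as a randomized function of the counts, and reset its count to zero.
- *Decoy.* Draw a site $J$ and weights, with weight $0$ at $J$ and all other weights in $[\mu,3\mu]$. Draw independent Poisson counts with these means.

The joint distribution of $J$ and the final counts is the same in both. Moreover, $k\ge10^6$ independent erasure experiments erase a total count of at most $k\mu-k\sqrt{r\mu}/40$, except with probability $1/100$.

*Proof.* Put $\lambda=\mu/r\ge1$ and $u=1/(2\sqrt\lambda)$. Consider the signed measure
$$\nu_1=3\,\mathbf{Poi}(\lambda)-3\,\mathbf{Poi}(\lambda(1+u))+\mathbf{Poi}(\lambda(1+u)^2).$$
With $z=(1+u)^xe^{-\lambda u}$, its density at $x$ with respect to $\mathbf{Poi}(\lambda)$ is
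$$3-3z+e^{-1/4}z^2\ge3(1-z/2)^2\ge0.$$
So $\nu_1$ is a probability distribution. Its mean is $\lambda-\sqrt\lambda/2+1/4$. Its second moment about $\lambda$ is at most $\lambda+\frac\lambda4((2+u)^2-3)\le2\lambda$.

The $r$-fold convolution $\nu$ of $\nu_1$ therefore has variance at most $2\mu$, and its mean lies between $\mu-\sqrt{r\mu}/2$ and $\mu-\sqrt{r\mu}/4$. Expanding the convolution writes $\nu$ as a combination of Poisson distributions with means in $[\mu,3\mu]$. The coefficients sum to $1$ and their absolute values sum to $7^r$. With $a=(7^r+1)/2$, collecting terms by sign gives
$$\Pi_+=\tfrac1a\,\nu+\big(1-\tfrac1a\big)\Pi_-,$$
where $\Pi_\pm$ are Poisson mixtures whose mixing distributions $\pi_\pm$ are supported on $[\mu,3\mu]$.

**Erasure.** Give the sites $j<L$ independent weights from $\pi_+$, and give site $L$ weight $\mu$. Mark each site $j<L$ independently with probability $\nu(X_j)/(a\Pi_+(X_j))$, where $X_j$ is its count. Let $J$ be the first marked site, or $L$ if there is none. After averaging over the weights, the sites are independent and each $j<L$ is marked with probability $1/a$. A marked count has distribution $\nu$, and an unmarked count has distribution $\Pi_-$.

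**Decoy.** Draw $J$ with the same distribution. Give the sites before $J$ independent weights from $\pi_-$, give $J$ weight $0$, and weight the later sites as in the erasure experiment. Conditionally on $J$, the final counts then have the same distribution in both experiments.

**Erased count.** Since $L-1\ge7^{r-1}\ge a/4$, we have $\Pr[J<L]\ge1-e^{-1/4}>1/5$. The erased count has distribution $\nu$ if $J<L$, and $\mathbf{Poi}(\mu)$ otherwise. So its mean is at most $\mu-\sqrt{r\mu}/20$, and its second moment about $\mu$ is at most $3r\mu$. Chebyshev's inequality bounds the exceptional probability by $4800/k$. $\square$

### 2.2 Lower bound in the proper case

**Definition 2.5 (Switch).** A $(k,L,W)$-*switch* in $\mathcal H$ consists of the following distinct triplets:

- two triplets $q_0$ and $q$;
- two *sides*, each made of $k$ *paths* of $L$ triplets;
- *guards* $t$ with costs $c(t)>0$, whose total cost is at most $Wk$.

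They must have two properties.

**(a)** Choose a side, one triplet from each path of that side, and a label for $q$. Then some $h\in\mathcal H$ gives $q$ that label and satisfies $q_0$, all guards, and all unchosen triplets of both sides.

**(b)** Every $h\in\mathcal H$ *blocks* some side. This means that the number of paths of that side wholly satisfied by $h$ is at most the total cost of the guards violated by $h$.

**Theorem 2.6.** If $\mathcal H$ has a $(k,L,W)$-switch with $k\ge10^7$, $L\ge2$ and $\epsilon(L+W)\le10^{-3}$, then $n(\epsilon,\delta,\Delta)=\Omega(\epsilon k\log L/\Delta^2)$.

*Proof.* **The case $\Delta\le\eta/200$.** Take $r$ from Lemma 2.4, and suppose that $n=\lfloor kr\eta/(80\Delta)^2\rfloor$ examples suffice. Then $\eta n\ge kr$. Define
$$\sigma=\sqrt{\eta n},\qquad \kappa=\eta n-20\sigma,\qquad k\mu=(\eta+\Delta)n+21\sigma.$$
These satisfy $\mu\ge r$ and $k\mu\le\epsilon n$.

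Choose a side $s$ and a label $\beta$ uniformly and independently. Run independent erasure experiments on the paths of side $s$, and independent decoy experiments on the paths of the other side. By (a), there is a target with $h^*(q)=\beta$ that satisfies $q_0$, the guards, and all path triplets of positive weight. Give each guard $t$ weight $\mu c(t)$ and give $q$ weight $\kappa$. Insert $Z\sim\mathbf{Poi}(\kappa)$ copies of $q$ with label $-\beta$.

We check that this is an attack. The total weight is at most $\epsilon n(6L+W+1)\le n/100$. Except with probability $1/100$, we have $Z\le\kappa+10\sigma=B$. Both $\Delta n$ and $31\sigma$ are at most $\sigma\sqrt{kr}/80$. So, except with probability $1/100$, Lemma 2.4 gives
$$Y\le k\mu-\sigma\sqrt{kr}/40\le\eta n-10\sigma=B.$$

The view is independent of $(s,\beta)$. Indeed, the two sides look alike by Lemma 2.4, and $q$ appears with each label an independent $\mathbf{Poi}(\kappa)$ number of times. Hence, with probability at least $1/4$, the output blocks side $s$ and mislabels $q$.

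Every triplet of side $s$ is satisfied by $h^*$ and has weight at least $\mu$. By (b), the loss in this event is at least $k\mu+\kappa=\epsilon n+\sigma$. This contradicts Lemma 2.3. The bound follows because $\eta\ge\epsilon/3$ and $r=\Omega(\log L)$.

**The case $\Delta>\eta/200$.** Now $\epsilon/\Delta^2=O(1/\epsilon)$. A hypothesis given by (a) violates all the chosen triplets, by (b). So the first triplets of the paths of one side are shattered, and Lemma 2.1 suffices when $L<64$.

For $L\ge64$ we use a coupon collector argument, as in [4]. Put $\mu=\frac12\log L$, and suppose that $n=\lfloor k\mu/(4\epsilon)\rfloor$ examples suffice. In each of the $2k$ paths, give weight $0$ to a uniformly random triplet, called its *hole*, and weight $\mu$ to the others. Give each guard weight $\mu c(t)$. Take the target from (a), choosing the holes of the first side, and make no edits. The total weight is at most $k\mu(2L+W)\le n/100$.

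Call a path *guessed* if the first triplet in it that the output violates is its hole. Given the view, the hole is uniform among the unseen triplets of its path. Their number has distribution $1+\mathbf{Bin}(L-1,L^{-1/2})$, and its reciprocal has mean at most $L^{-1/2}$. By Markov's inequality, with probability at least $1/2$ at most $k/2$ paths are guessed. Then (b) gives a loss of at least $k\mu/2>\epsilon n$, contradicting Lemma 2.3. $\square$

In the constructions below, $q_0$ and $q$ use six reserved points, so their labels can be set freely. For a side $s\in\{1,2\}$, we write $s'=3-s$.

**Theorem 2.7 (Lower bound for arbitrary distances).** For arbitrary distances, and for metrics, $n(\epsilon,\delta,\Delta)=\Omega(\epsilon N^2/\Delta^2)$.

*Proof.* Take landmarks $y_1,\dots,y_b$ with $b=\lfloor N/2\rfloor$, a point $x_0$, and two sets $X_1,X_2$ of $\lfloor N/5\rfloor$ points each. Each $x\in X_s$ has $b-2$ paths of two triplets,
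$$\rho(x,y_s)<\rho(x,y_j)<\rho(x,y_{s'}),\qquad 3\le j\le b.$$
It also has two guards of cost $b-2$,
$$\rho(y_s,x_0)<\rho(y_s,x),\qquad \rho(y_{s'},x)<\rho(y_{s'},x_0).$$
Thus $k=(b-2)\lfloor N/5\rfloor$, $L=2$ and $W=4$.

For (b), choose $s$ with $\rho(x_0,y_s)\ge\rho(x_0,y_{s'})$. A wholly satisfied path of $x\in X_s$, together with both guards of $x$, would give the opposite inequality. So every $x\in X_s$ with such a path has a violated guard.

For (a), let the chosen triplets lie on side $s$. Define $\tau$ by the table

| | $y_s$ | $y_{s'}$ | $y_j$, $j\ge3$ |
|---|---|---|---|
| $x_0$ | $6$ | $0$ | $0$ |
| $x\in X_{s'}$ | $3$ | $1$ | $2$ |
| $x\in X_s$ | $7$ | $-1$ | $8$ or $-2$ |

The last entry is $8$ if the first triplet of the path must be satisfied, and $-2$ otherwise. Put $\rho=20+\tau$ on these pairs, and take all other distances between distinct points in $[18,28]$. This is a metric with the required labels. Theorem 2.6 now applies. $\square$

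**Theorem 2.8 (Lower bound for $\ell_p$-distances).** For all real $p>0$ and all $d\ge1$, $n(\epsilon,\delta,\Delta)=\Omega(\epsilon N\min(d,N)/\Delta^2)$.

*Proof.* For $d\ge3$, use the preceding switch with $b=\min(d,\lfloor N/2\rfloor)$. Property (b) is unchanged. For (a), send $y_j$ to the basis vector $e_j\in\mathbb R^b\subseteq\mathbb R^d$, and consider the map
$$F:\mathbb R^b\to\mathbb R^b,\qquad F(\xi)=\big(\|\xi-e_j\|_p^p\big)_{j\le b}.$$
At $\xi_0=(\frac12,\dots,\frac12)$ all coordinates of $F$ are equal. The Jacobian there is $p2^{1-p}(\mathbf 1\mathbf 1^{\top}-2I)$, which is invertible since $b\ge3$. By the inverse function theorem, for small $\theta>0$ we can place every $x\in\{x_0\}\cup X_1\cup X_2$ so that $F(f(x))=F(\xi_0)+\theta\,\tau(x,\cdot)$. The distances to the landmarks are then ordered as in the table.

For $d\le2$, take points $o,y_1,y_2$ and no guards. Give each $x\in X_s$ the single path $\rho(o,y_s)<\rho(o,x)<\rho(o,y_{s'})$. The two sides cannot both contain a wholly satisfied path, which gives (b). The distances from $o$ can be chosen freely on a half-line, which gives (a). In both cases Theorem 2.6 applies. $\square$

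**Theorem 2.9 (Lower bound for constant $d$).** For real $p\ge1$ and constant $d$,
$$n(\epsilon,\delta,\Delta)=\Omega\Big(\frac{\epsilon N}{\Delta^2}\log\min\Big(N,\frac1\epsilon\Big)\Big).$$

*Proof.* For $L\ge2$ we build a switch with $k=\lfloor N/3\rfloor$. It uses two sets $X_1,X_2$ of $k$ points, each point owning one path, and some auxiliary points. Both $W$ and the number of auxiliary points will be at most $L^{C}$, where $C\ge1$ depends only on $d$. If $\min(N,1/\epsilon)$ is large, Theorem 2.6 with $L=\lfloor\min(N,1/\epsilon)^{1/(2C)}\rfloor$ then gives the result. Otherwise Theorem 2.8 gives it.

A constraint involving only auxiliary points is a guard of cost $k$. A constraint on $x\in X_1\cup X_2$ that is not in its path is a guard of cost $1$. To prove (b), we may therefore assume that all guards of cost $k$ hold. It then suffices to find a side on which no $x$ satisfies all of its constraints. We identify points with their images under $f$.

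**Dimension $d=1$.** Take auxiliary points $o,u_1,u_2$. For each side $s$, take $y_{s,1},\dots,y_{s,L}$ and $z_{s,0},\dots,z_{s,L}$, where $z_{s,0}=o$ and $z_{s,L}=u_{s'}$. Impose
$$\rho(u_1,u_2)<\rho(u_1,o),\qquad \rho(y_{s,j},z_{s,j-1})<\rho(y_{s,j},z_{s,j})\quad(1\le j\le L).$$
A point $x\in X_s$ has the guards $\rho(o,x)<\rho(o,u_s)$ and $\rho(u_s,x)<\rho(u_s,o)$, which place it between $o$ and $u_s$. Its path consists of the triplets $\rho(y_{s,j},z_{s,j})<\rho(y_{s,j},x)$ for $1\le j\le L$.

The $j$-th triplet of this path excludes $x$ from a closed interval containing $z_{s,j-1}$ and $z_{s,j}$. These intervals cover the segment from $o$ to $u_{s'}$. The first guard puts $u_1$ and $u_2$ on the same half-line from $o$. So for some $s$ the segment from $o$ to $u_s$ is covered, which proves (b).

For (a), with chosen triplets on side $s$, put $o=0$, $u_s=1-\frac1{4L}$ and $u_{s'}=1$. Space the points $z$ of each side equally, and put each $y$ slightly to the left of the corresponding midpoint. Put all of $X_{s'}$ at $1-\frac1{8L}$. Put $x\in X_s$ at $y_{s,j}$ if its $j$-th triplet was chosen.

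**Dimension $d\ge2$.** Let $P(\lambda)$ be the largest number of points with pairwise distances greater than $1$ in an open ball of radius $\lambda$. Comparing volumes gives $\lambda^d\le P(\lambda)\le(2\lambda+1)^d$. Put $T=16L^2$ and $M=(8L+1)^d+1$.

Call a pair $(i,j)$ of nonnegative integers *feasible* if $P(\lambda)\ge i$ and $P(T/\lambda)\ge j$ for some $\lambda>0$. The pair $(M,M)$ is infeasible, while $(L,M)$ and $(M,L)$ are feasible. Hence there is a minimal infeasible pair $(a_1+1,a_2+1)$ with $L\le a_1,a_2<M$.

Take auxiliary points $o,u_1,u_2,u_3$, and write $R_i=\rho(o,u_i)$. Take $a_s$ landmarks for each side $s$. A *rising walk* is a sequence of points with guards saying that each step is longer than the previous one. Using fresh intermediate points, impose the following guards:

1. a rising walk $u_3,\dots,o,u_1$, with $T$ steps from $u_3$ to $o$;
2. for each landmark $y$ of side $s$, a rising walk $u_s,o,\dots,z_y,y$, with $4T$ steps from $o$ to $y$;
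3. for each landmark $y$ of side $s$, the triplet $\rho(o,y)<\rho(o,u_{s+1})$, and $\rho(y,z_y)<\rho(y,y')$ for every other landmark $y'$ of that side.

A point $x\in X_s$ has the constraint $\rho(o,x)<\rho(o,u_{s+1})$. It also has the constraints $\rho(y,z_y)<\rho(y,x)$ for all landmarks $y$ of its side, and $L$ of these form its path. Both $W$ and the number of auxiliary points are $O(MT+M^2)$, as required.

For (b), the guards in item 1 force $R_3<TR_1$, and those in item 2 force $\rho(y,z_y)>R_s$. If some $x\in X_s$ satisfies all its constraints, then $x$ and the landmarks show that $P(R_{s+1}/R_s)\ge a_s+1$. This cannot happen on both sides, because $(a_1+1,a_2+1)$ is infeasible.

For (a), let the chosen triplets lie on side $s$. By minimality, some $\lambda$ admits packings of $a_s$ points for side $s$ and $a_{s'}+1$ points for side $s'$. Take $R_1=1$, $R_2=\lambda$, and $R_3$ slightly below $T$. Scale the packing of side $i$ by $R_i$, center its ball at $o$, and put the landmarks on it. Put all of $X_{s'}$ at the spare point of its packing. Put each $x\in X_s$ at the landmark of its chosen triplet. The walk in item 1 can run along a segment with nearly equal steps.

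It remains to build the walk to each landmark $y$ of side $i$, with increasing step lengths arbitrarily close to $R_i$. Both packings have at least two points, so $1/2<\lambda<2T$, and hence $\rho(o,y)<2TR_i$. Make the first $4T-2$ steps along a line through $o$ and $y$. Always move toward $y$, overshooting if necessary, and choose the lengths so as never to land on $y$. If $y=o$, the first direction is arbitrary.

We end at a distance $\theta\in(0,\ell]$ from $y$, where $\ell$ is the last length used. Choose $\ell<\ell'<\ell''<\ell'+\theta$, still close to $R_i$. The sphere of radius $\ell'$ around the current point is connected. On it, the distance to $y$ takes the values $\ell'-\theta$ and $\ell'+\theta$. So this distance equals $\ell''$ at some point, which we take as $z_y$. $\square$

### 2.3 Lower bound in the improper case

We use a product version of the star sets of Hanneke and Yang [11].

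**Definition 2.10 (Star).** A $(k,L)$-*star* in $\mathcal H$ consists of distinct instances: $q_0$, $q$, and $2k$ *groups* of $L$ instances with default labels. For each label of $q$, and each way of reversing at most one default label per group, some $h\in\mathcal H$ with $h(q_0)=-1$ must realize these labels.

**Theorem 2.11.** If $\mathcal H$ has a $(k,L)$-star with $k\ge1$ and $L\ge\min(k,\epsilon/\Delta)$, then $n_{\rm imp}=\Omega(\epsilon k/\Delta^2)$.

*Proof.* The VC-dimension is at least $2k$. By Lemma 2.1, we may assume that $\Delta\le\eta/1000$ and that $k$ is large. Merge the groups six at a time and discard surplus instances. At the cost of a constant factor in $k$, we may then assume $k\ge10^9$ and $L=\lceil6\min(k,\eta/\Delta)\rceil$.

Suppose that $n=\lfloor k\eta/(320\Delta)^2\rfloor$ examples suffice. Define
$$\sigma=\sqrt{\eta n},\qquad g=\sigma\sqrt k/160,\qquad \kappa=\eta n-g-20\sigma,\qquad k\mu=\eta n+3g.$$
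Then $2\Delta n\le g\le3\Delta n$, $g\ge80\sigma$, $\mu\ge1$ and $k\mu/g\le\eta/\Delta$.

We describe two attacks. In both, the label $h^*(q)$ is uniform, and each group has an independent, uniformly random *special* instance. The other instances of the group have their default labels and weight $g/k$. Pair up the groups, and treat the special instances of each pair as the two sites of Lemma 2.4.

**Attack I.** Run a decoy experiment on each pair. The special instance at site $J$ gets its default label and weight $g/k$, instead of weight $0$. The other special instance gets the reversed label and its weight from the experiment. Give $q$ weight $2\kappa$, and flip each of its copies with probability $1/2$.

**Attack II.** Give all special instances reversed labels, and run an erasure experiment on each pair. Insert $\mathbf{Poi}(g/k)$ copies of each erased instance, with its default label. Give $q$ weight $\kappa$, and insert $\mathbf{Poi}(\kappa)$ copies of it with the wrong label.

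In both cases the total weight is at most $2\kappa+6k\mu+2Lg\le51\eta n\le n/100$. In Attack I, $Y=Z\sim\mathbf{Poi}(\kappa)$. In Attack II, $Z\sim\mathbf{Poi}(\eta n-20\sigma)$, and $Y\le k\mu-4g\le B$ except with probability $1/100$. By Chebyshev's inequality, both satisfy Definition 2.2.

By Lemma 2.4, the view and the indices $J$ have the same joint distribution in the two attacks, and they are independent of $h^*(q)$. Let $U$ count the instances, in the $k$ groups indexed by $J$, to which the output gives the reversed label. Then $U$ also has the same distribution in both attacks.

Suppose first that $\Pr[U>3k]\ge1/2$. In Attack I, with probability at least $1/4$, this event occurs and $q$ is mislabeled. The loss then exceeds $2\kappa+3g=2\eta n+g-40\sigma\ge\epsilon n$.

Otherwise consider Attack II, and let $U'$ count the erased instances that the output labels correctly. Given the view and the indices $J$, each erased instance is uniform in its group. So $\mathbb E[U'\mid U\le3k]\le3k/L$. As $U'$ is an integer,
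$$\Pr[\mu U'>g\mid U\le3k]\le\frac{3k}{L}\min\Big(1,\frac\mu g\Big)\le\frac12.$$
Thus, with probability at least $1/8$, we have $\mu U'\le g$ and $q$ is mislabeled. The loss is then at least $\kappa+k\mu-g=2\eta n+g-20\sigma>\epsilon n$. Either case contradicts Lemma 2.3. $\square$

**Corollary 2.12.** Every class of VC-dimension $v\ge4$ satisfies
$$n_{\rm imp}=\Omega\Big(\frac v\Delta+\frac{\epsilon}{\Delta^2}\Big(\sqrt v+\log\frac1\delta\Big)\Big).$$
The class of subsets of $\mathbb N$ of size at most $v$ satisfies $n_{\rm imp}=\Omega(\frac{\epsilon}{\Delta^2}(v+\log\frac1\delta))$.

*Proof.* The term $v/\Delta$ is from [5], and the term in $\delta$ is from Lemma 2.1. A shattered set of size $v$ contains a $(k,k)$-star with $k=\lfloor\sqrt{(v-2)/2}\rfloor$. The class of small subsets has a $(\lfloor(v-1)/2\rfloor,L)$-star for every $L$. $\square$

The first bound multiplies the term $\eta/\Delta^2$ of [5] by $\sqrt v$. The second shows that, at a fixed small noise rate, the general upper bound of [5] cannot be improved in terms of $v$ alone.

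**Theorem 2.13 (Improper lower bound for $\ell_p$-distances).** For all real $p>0$ and all $d\ge1$,
$$n_{\rm imp}=\Omega\Big(\frac{\epsilon N}{\Delta^2}\Big(1+\min\Big(d,\frac{N\Delta}{\epsilon}\Big)\Big)\Big).$$

*Proof.* Let $X$ be a set of $2\lfloor N/5\rfloor$ points. First take $L=\lfloor N/5\rfloor$, and place $y_j=j$ and $z_j=j+\frac12$ on a line, for $1\le j\le L$. Give each $x\in X$ the group $\{(y_j,x,z_j)\}_{j\le L}$. Placing $x$ at $j\ge1$ satisfies only its $j$-th triplet, and placing it at $0$ satisfies none. This is an $(L,L)$-star, and it gives the bound $\Omega(\epsilon N/\Delta^2)$.

Now put $L=\lceil\epsilon/\Delta\rceil$ and $b=\lfloor\frac12\min(d-1,N/L)\rfloor$. If $b=0$, the first bound suffices. Otherwise choose distinct unit vectors $\xi_0,\dots,\xi_L$ in $\ell_p^2$, and choose $\theta\in(0,1)$ smaller than $\|\xi_j-\xi_l\|_p^p$ for all $j\ne l$.

Regard $\mathbb R^{2b+1}\subseteq\mathbb R^d$ as $b$ planes and one last coordinate, and put a point $o$ at the origin. For $1\le i\le b$ and $1\le j\le L$, let $y_{i,j}$ have $\xi_j$ in plane $i$, last coordinate $(1-\theta)^{1/p}$, and zeros elsewhere. If $x\in X$ is placed at $(\xi_{j_1},\dots,\xi_{j_b},0)$, then
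$$\rho(x,y_{i,j})^p-\rho(x,o)^p=\|\xi_{j_i}-\xi_j\|_p^p-\theta.$$
This is negative exactly when $j=j_i$. So the groups $\{(x,y_{i,j},o)\}_{j\le L}$, for $x\in X$ and $i\le b$, form a $(b\lfloor N/5\rfloor,L)$-star. Theorem 2.11 completes the proof. $\square$

## 3 Upper Bound

In this section, $\mathcal H\subseteq\mathcal H_{\rm all}$ has VC-dimension at most $v$, where $1\le v\le N^2$ is an integer. We avoid the usual factor $\log(1/\epsilon)$ by bounding the doubling dimension of $\mathcal H$ under every distribution. Doubling dimension was used to analyze generalization by Bshouty, Li and Long [6].

### 3.1 Local covering numbers

The first lemma applies Chow's argument for threshold functions [9].

**Lemma 3.1.** The VC-dimension of $\mathcal H_{\rm all}$ is at most $N^2$. On any sequence of triplets, at most $\binom{N^2+j}{j}^2$ of its labelings lie within Hamming distance $j$ of the labeling of a given $h_0\in\mathcal H_{\rm all}$.

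*Proof.* Regard $\rho$ as a vector in $\mathbb R^{V\times V}$. For $t=(x,y,z)$, put $a_t=e_{(x,z)}-e_{(x,y)}$. Then $h_\rho$ satisfies $t$ exactly when $\langle\rho,a_t\rangle>0$. So the classifiers are homogeneous halfspaces, which gives the first claim.

Let $\Phi(h)$ be the sum of $a_t$ over the terms of the sequence that $h$ satisfies. Each term on which $h_\rho$ and $h_{\rho'}$ disagree contributes a positive amount to $\langle\rho-\rho',\Phi(h_\rho)-\Phi(h_{\rho'})\rangle$, and all other terms contribute zero. So $\Phi(h)$ determines the labeling.

Within Hamming distance $j$, the vector $\Phi(h)-\Phi(h_0)$ is a difference of two nonnegative integer vectors, each with sum at most $j$. There are $\binom{N^2+j}{j}$ choices for each. $\square$

For a distribution $Q$ on triplets, write $d_Q(h,h')=\Pr_Q[h\ne h']$. The next proof follows the method of the shallow packing lemma [15].

**Lemma 3.2.** For $0<\tau\le2$, every closed ball of radius $\tau$ in $(\mathcal H,d_Q)$ is covered by at most
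$$2\min\big\{(2eN^2/v)^{128v},\ (16e/\tau)^v\big\}$$
closed balls of radius $\tau/2$ with centers in $\mathcal H$.

*Proof.* Let $h_0$ be the center, and let $\mathcal P$ be a maximal subset of the ball with pairwise distances greater than $\tau/2$. It suffices to bound $|\mathcal P|$. Draw $\lfloor16v/\tau\rfloor$ triplets from $Q$. Call $h\in\mathcal P$ *good* if both of the following hold:

- $h$ differs from $h_0$ on at most $64v$ of these triplets;
- the rule of Lemma 1.3(3), given the labels of $h$, returns a classifier within distance $\tau/4$ of $h$.

By Markov's inequality, each condition fails with probability at most $1/4$. So for some sample at least half of $\mathcal P$ is good. Distinct good hypotheses label this sample differently, since otherwise they would lie within $\tau/4$ of the same classifier. Lemma 3.1 with $j=64v$ gives the first bound, and Sauer's lemma gives the second. $\square$

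### 3.2 Upper bound in the nasty noise case

**Theorem 3.3.** Let $\epsilon=2\eta+\Delta\le1$ and $0<\delta<1$, and put $K=v\log\min(eN^2/v,\ e/\epsilon)$. Any algorithm that outputs an $h\in\mathcal H$ with the fewest mistakes on $S$ learns $\mathcal H$ from
$$n=O\Big(\frac{\epsilon}{\Delta^2}\Big(K+\log\frac1\delta\Big)\Big)$$
examples.

*Proof.* Take the constant in $n$ sufficiently large. Let $\mathrm{BAD}_1$ be the event that $m>(\eta+\Delta/4)n$. Let $\mathrm{BAD}_2$ be the event that some $h\in\mathcal H$ of error at least $\epsilon$ makes at most $(\epsilon-\Delta/2)n$ mistakes on the clean sample $S'$.

The target makes at most $m$ mistakes on $S$. So the output makes at most $m$ mistakes on $S$, and at most $2m$ on $S'$. If neither bad event occurs, its error is therefore less than $\epsilon$. Bernstein's inequality gives $\Pr[\mathrm{BAD}_1]\le e^{-n\Delta^2/(16\epsilon)}\le\delta/2$.

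To bound $\Pr[\mathrm{BAD}_2]$, draw a second clean sample $S''$ of size $n$. Let $M'_h$ and $M''_h$ count the mistakes of $h$ on $S'$ and $S''$. By Chebyshev's inequality for $\mathbf{Bin}(n,\epsilon)$, a fixed $h$ of error at least $\epsilon$ has $M''_h\ge(\epsilon-\Delta/4)n$ with probability at least $1/2$. So $\Pr[\mathrm{BAD}_2]$ is at most twice the probability that some $h\in\mathcal H$ satisfies
$$M'_h\le\epsilon n\qquad\text{and}\qquad X_h:=M''_h-M'_h\ge\Delta n/4.\tag{1}$$

Fix the two samples and swap their corresponding examples independently with probability $1/2$. This preserves their joint distribution. Let $Q$ be the empirical distribution of all $2n$ triplets. Then $(X_h)$ is a Rademacher process with $X_{h^*}=0$. By Hoeffding's inequality, it has sub-Gaussian increments for the pseudometric $\sqrt{4n\,d_Q}$. We use Dudley's inequality in the following form.

**Claim 3.4** ([16, Theorem 8.1.6]). Suppose a process on a finite pseudometric space $(T,\varrho)$ satisfies $\Pr[|X_h-X_{h'}|>a]\le2e^{-a^2/(2\varrho(h,h')^2)}$ for all $h,h'\in T$ and $a>0$. Let $\mathcal N(a)$ be the covering number of $T$ at radius $a$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
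$$\sup_{h,h'\in T}|X_h-X_{h'}|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(a)}\,da+u\operatorname{diam}T\Big),$$
where $C$ is an absolute constant.

For $i\ge0$ with $2^{i+1}\epsilon\le2$, let $T_i$ be the $d_Q$-ball of radius $2^{i+1}\epsilon$ around $h^*$. These balls cover $\mathcal H$. Suppose that $h$ satisfies (1), and take the least $i$ with $h\in T_i$. If $i\ge1$, then $M'_h+M''_h>2^{i+1}\epsilon n$, so $X_h\ge(2^{i+1}-2)\epsilon n\ge2^i\epsilon n$. In all cases,
$$X_h\ge2^i\Delta n/4.\tag{2}$$

Apply Lemma 3.2 $l\ge1$ times. Since $K\ge v$, this covers $T_i$ by $e^{O(Kl^2)}$ balls of $d_Q$-radius $2^{i+1-l}\epsilon$. So the integral in Claim 3.4 is
$$O\Big(\sqrt{2^i\epsilon nK}\,\sum_{l\ge1}l\,2^{-l/2}\Big)=O\big(\sqrt{2^i\epsilon nK}\big).$$
Take $u^2=2^i\log(16/\delta)$. Except with probability $2(\delta/16)^{2^i}$,
$$\sup_{h\in T_i}X_h\le C'\,2^i\sqrt{\epsilon n\,\big(K+\log(16/\delta)\big)}<2^i\Delta n/4,$$
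where $C'$ is absolute. This rules out (2). The exceptional probabilities sum to at most $\delta/4$, so $\Pr[\mathrm{BAD}_2]\le\delta/2$. $\square$

*Proof of Theorem 1.2.* The term $\frac{\epsilon}{\Delta^2}\log\frac1\delta$ in every lower bound comes from Lemma 2.1.

For part 1, use Theorems 2.7 and 2.8, and apply Theorem 3.3 with $v=N^2$, which gives $K=N^2$.

For part 2, use Theorem 2.9, and apply Theorem 3.3 with $v=O(N)$ from Lemma 1.4.

For part 3, use Theorems 2.8 and 2.13. By Lemma 1.4, Theorem 3.3 applies with $v=\min(C_pNd,N^2)$ for a constant $C_p\ge1$. $\square$
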